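# Dating by resistance: Cramér–Rao optimal inference of well-resolved single-cell chronograms with homoplasy and ignorable missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

CRISPR/Cas9 lineage tracing is used to date the divisions in the history of $n$ cells from $k$ recording sites, usually with $k$ far smaller than $n$. Ancestral states are hidden, identical indels arise independently, and many entries are missing. We determine how accurately such data can date a tree, in the standard model with independent sites, a common cut rate, bounded mutational depth and missingness independent of the mutations.

First, on every binary tree and for every finite indel distribution and missingness pattern, the Fisher information for the branch lengths equals, up to constant factors, the energy of an explicit electrical network. The Cramér–Rao bound for the age of a node is thus of the order of its effective resistance to the leaves.

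Second, one convex quadratic program attains the Cramér–Rao bound within a factor $1+\delta$ for all linear functionals of the branch lengths at once, and a local minimax bound shows that this is optimal. The estimator needs neither the cut rate nor the indel distribution. It requires that any three cells be jointly observed at a constant fraction of sites, and that $k\ge C\log^3(nk)/(q_{\min}\ell)^2$, where $\ell$ is the shortest branch length and $q_{\min}$ the smallest indel probability. Polylogarithmically many sites therefore suffice when $1/\ell$ and $1/q_{\min}$ are polylogarithmic in $n$. A weaker condition suffices when the indel distribution is known.

## 1 Introduction

A CRISPR/Cas9 recorder writes irreversible, heritable indels into the genomes of dividing cells. Shared indels reveal who is related to whom. To study growth, fitness or the timing of fate decisions, one also needs the time of each division, that is, a *chronogram*.

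Likelihood-based methods such as GAPML [2], TiDeTree [3] and LAML [4] date a tree by summing over its unobserved ancestral states. Prillo, Ravoor, Yosef and Song [1] asked for a better trade-off between computational and statistical efficiency. Their method, ConvexML, fixes the ancestral states on which all most parsimonious reconstructions agree, which leaves a convex problem. In their simulations it performs nearly as well as an oracle that knows the ancestral states, and its bias fades as the number of indel states grows. This leaves two questions. How much timing information survives hidden ancestors, homoplasy and missing data? And must a fast convex method give up some of it?

Existing theory answers neither. The finite-sample guarantees for CRISPR data [5, 6] concern topologies and pairwise distances. Classical likelihood theory fixes $n$ and lets $k$ grow. For the symmetric two-state model with short edges, Clancy, Lyu and Roch [7] bound the curvature of the likelihood and the error of its local maximizer, but their error bound needs at least of order $n^2$ sites. With a single indel state, no missing entries and no clock, the CRISPR model becomes multicast loss tomography, where the maximum likelihood estimator is explicit [8, 9]. That solution relies on all three simplifications. General methods for removing bias in high dimension [13, 14] give efficiency when the effective dimension is below the sample size. Here there are $n$ unknown times and only $k$ independent observations.

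In this work we answer both questions for trees of bounded mutational depth and ignorable missing data. Theorem 1 identifies the Fisher information, up to constants, with an electrical network in which homoplasy adds resistance. Theorems 2 and 3 show that a convex program extracts all but an arbitrarily small fraction of that information, provided that the cells are adequately covered and there are enough sites to resolve each edge. The number of sites needed depends on $n$ only through logarithms and the branch lengths.

The construction builds on several earlier ideas. Effective resistance governs the estimation of Gaussian trait means on phylogenies [10]. Our factorization of the likelihood extends the single-state one of [8, 9]. Edge-disjoint paths are a familiar source of independent statistics [11]. The estimator is a variant of Le Cam's one-step estimator, and it removes bias by inserting independent unbiased estimates into multilinear expressions, as in [12, 13]. The new ingredients are a way to obtain exactly independent, exactly unbiased estimates for all edges from the same sites, and contraction bounds that keep errors from accumulating over the tree.

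## 2 Methods

### 2.1 The Statistical Model

**Chronogram:** The tree $\mathcal T$ has $n\ge2$ leaves. Its root $\rho$ has one child, and every other internal node $v$ has two children $v',v''$, in an arbitrary fixed order. We absorb the unknown cut rate into the branch lengths $l_e>0$. The vector $l$ lies in the linear space $\mathcal U$ of edge vectors with the same sum along every root-to-leaf path. Let $h_v$ be the height of $v$ above the leaves, and put
$$a_e=e^{-l_e},\qquad H=\sum_e l_e,\qquad \ell=\min\{1,\min_e l_e\},\qquad \Lambda=\log(nk).$$

**Mutations:** As in [1], the $k$ sites evolve independently from the uncut state $0$ at the root. An uncut site is cut at rate one. It then takes state $s\in\{1,\dots,K\}$ with probability $q_s>0$ and keeps that state forever. We write $\theta=(l,q)$.

**Missing data:** Each site is observed in some subset of the leaves. As in [1], this mask is independent of the mutations and otherwise arbitrary. We condition on it throughout. Let $\mathcal T_i$ be the tree spanned by $\rho$ and the leaves observed at site $i$, with non-root nodes of degree two suppressed. An edge of $\mathcal T_i$ is a path of $\mathcal T$, and edge vectors on $\mathcal T$ are transferred to $\mathcal T_i$ by summing along paths.

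**Assumptions:** For constants $\lambda\ge1$ and $\gamma\in(0,1]$ we use the following.

- **(A1)** The depth satisfies $1/\lambda\le h_\rho\le\lambda$.
- **(A2)** Every set of at most three cells is jointly observed at $\gamma k$ or more sites.

**Information:** A *direction* is a pair $d=(\psi,\chi)$, where $\psi$ perturbs $l$, $\chi$ perturbs $q$, and $\sum_s\chi_s=0$. When $q$ is known we require $\chi=0$. Let $J_i[d,d']$ be the Fisher information of site $i$, which is defined for arbitrary edge vectors on $\mathcal T_i$. Write $J_i[d]=J_i[d,d]$ and $I=\sum_iJ_i$. The Cramér–Rao bound for a linear functional $L$ on $\mathcal U$ is
$$V(L)=\sup_{d=(\psi,\chi):\ \psi\in\mathcal U}\ \frac{L(\psi)^2}{I[d]}.$$
Node heights, branch lengths and the total length are all linear functionals.

### 2.2 The Likelihood and Its Network

Fix a site and work on $\mathcal T_i$, naming each edge after its lower endpoint. A non-root node has *type* $s\ge1$ if all observed leaves below it carry $s$, and type $0$ otherwise. The root and the internal nodes of type $0$ are called *open*. An open node is necessarily uncut.

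Let $P_v$ be the law of the type of $v$ given that its parent is uncut. Then $P_v(s)=F_v^s$ and $P_v(0)=1-\sum_sF^s_v$, where
$$F_v^s=q_s(1-a_v)+a_vF^s_{v'}F^s_{v''}.\tag{1}$$
The product is read as zero at a leaf. It accounts for homoplasy.

Let $\xi_v$ be the tuple of types of the children of $v$. At an open node every tuple is *allowed* except the pairs $(s,s)$ with $s\ge1$, and sums over $\xi$ always range over allowed tuples. Define
$$Q_v(\xi)=\prod_{w\text{ child of }v}P_w(\xi(w)),\qquad G_v=\sum_\xi Q_v(\xi),\qquad p_v=e^{-(h_\rho-h_v)}.$$
Let $\sigma_v(\xi)$ be the derivative of $\log Q_v(\xi)$ in the direction $d$.

**Proposition 1.** The likelihood of the site is $\prod_{v\text{ open}}Q_v(\xi_v)/G_v$, and $\mathbb P(v\text{ open},\,\xi_v=\xi)=p_vQ_v(\xi)$. With $\operatorname{Var}_v$ taken under $Q_v/G_v$,
$$J_i[d]=\sum_v p_vG_v\operatorname{Var}_v(\sigma_v)=\sum_v\frac{p_v}{2G_v}\sum_{\xi,\xi'}Q_v(\xi)Q_v(\xi')\big(\sigma_v(\xi)-\sigma_v(\xi')\big)^2.\tag{2}$$

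*Proof.* The node $v$ is uncut with probability $p_v$, and in that case its subtrees evolve independently. Given also that a child has type $0$, the process below that child starts uncut and is conditioned only on this type. So when types are revealed from the root down, each open node draws $\xi_v$ from $Q_v/G_v$. These draws determine the data. The score is then a sum of martingale differences, the centered $\sigma_v(\xi_v)$ at the open nodes, and their variances add. □

**Definition 1 (Recording network).** Merge all leaves of $\mathcal T$ into one node. For every site $i$ and every edge $e=(u,v)$ of $\mathcal T_i$, join $u$ to $v$ by a resistor with resistance
$$r_{i,e}=\Big(\sum_s q_s^2/F^s_v\Big)^{-1},$$
where $F_v^s$ is computed on $\mathcal T_i$. The energy of $\psi$ is $\mathcal E[\psi]=\sum_i\mathcal E_i[\psi]$, with $\mathcal E_i[\psi]=\sum_{e\in\mathcal T_i}\psi_e^2/r_{i,e}$.

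Let $\varphi_v$ be the probability that all observed leaves below $v$ are cut, given that its parent is uncut. By (1) and Cauchy–Schwarz,
$$1-a_e\ \le\ r_{i,e}\ \le\ \sum_sF_v^s\ \le\ \min\Big\{\varphi_v,\ 1-a_e+\sum_sq_s^2\Big\}.\tag{3}$$

### 2.3 A Convex Estimator

A Newton step from a rough estimate leaves a second-order error at every edge, and on a large tree these errors can add up. We therefore center the score with separate estimates, called *anchors*, for which the errors due to branch lengths have mean zero.

Fix $\delta\in(0,1)$ and a large constant $C_0=C_0(\lambda,\gamma,\delta)$. Put
$$\alpha=\frac{\delta}{20},\qquad \varepsilon=\frac{C_0^{-1/4}}{\log k},\qquad \eta=C_0^{1/4}\sqrt{\Lambda/k},\qquad m=\Big\lfloor\frac{\alpha\gamma e^{-2\lambda}k}{6}\Big\rfloor.$$
Assign the sites independently to folds $\mathcal S_1,\mathcal S_2,\mathcal S_3$ with probabilities $\alpha,\alpha,1-2\alpha$.

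**Trials:** In $\mathcal T$, let $f(v)$ be the leaf reached from $v$ by always taking the first child. For internal $v\neq\rho$ let $t(v)=f(v'')$, and let $t(\rho)=f(\rho)$. A *trial at $v$* is a site where $t(v)$ is observed and, unless $v=\rho$, the leaf $f(v)$ is observed and uncut. The trial is a *success* if $t(v)$ is uncut. At a trial $v$ is certainly uncut, so the success probability is $y_v=e^{-h_v}$.

**Step 1: pilot, from $\mathcal S_1$.** Let $\hat y_v$ be the fraction of successes at $v$.

For an edge $e=(u,v)$ of $\mathcal T$, let $w$ be the sibling of $v$. Let $O_e$ be the set of sites that observe those of $f(v),t(v),f(w)$ that are defined. A *witness* for $e$ is a site of $O_e\cap\mathcal S_1$ at which $f(w)$ is uncut, with no such condition if $u=\rho$. Let $\bar Y_e$ be the average over witnesses of
$$Y=\mathbb 1\{\text{all observed leaves below }v'\text{ are cut}\}\,\big(1-\mathbb 1\{t(v)\text{ uncut}\}/\hat y_v\big).$$
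If $v$ is a leaf, use $Y=\mathbb 1\{v\text{ is cut}\}$ instead. Set $l^0_e=-\log(1-\bar Y_e)$, and choose any $\tilde l\in\mathcal U$ satisfying
$$|\tilde h_v+\log\hat y_v|\le\eta\ \text{ for all internal }v,\qquad |\tilde l_e-l_e^0|\le\varepsilon l_e^0\ \text{ for all }e.\tag{4}$$
If $q$ is known, let $\tilde q=q$. Otherwise let $\tilde q$ be the empirical law of the state of $t(v)$ over all failed trials at all nodes. From now on a tilde denotes evaluation at $\tilde\theta=(\tilde l,\tilde q)$.

**Step 2: anchors, from $\mathcal S_2$.** At each internal node $v$, list the trials in site order and give each an independent $\mathrm{Exp}(1)$ duration. Let $\Gamma_{v,0},\Gamma_{v,1},\Gamma_{v,2}$ be the times taken to collect the first, second and third batch of $m$ successes. At a leaf, draw $\Gamma_{v,0}\sim\mathrm{Gamma}(m,1)$.

For an edge $e=(u,v)$ of any $\mathcal T_i$ that leaves $u$ through its $j$-th child, set
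$$\check l_e=\log\frac{\Gamma_{u,j}}{\Gamma_{v,0}},\qquad \check a_e=\Big(1-\frac1m\Big)\frac{\Gamma_{v,0}}{\Gamma_{u,j}}.$$
Let $\check\theta_i=(\check l,\tilde q)$ on $\mathcal T_i$. Let $\check Q_v$ be obtained by running (1) with $(\check a,\tilde q)$.

**Step 3: quadratic program, from $\mathcal S_3$.** Define the recentered score of site $i$, a linear function of $d$, by
$$S_i(d)=\sum_{v\text{ open}}\frac1{\tilde G_v}\sum_\xi\check Q_v(\xi)\big(\tilde\sigma_v(\xi_v)-\tilde\sigma_v(\xi)\big).\tag{5}$$
Solve
$$(\hat l,\hat q)=\arg\min_x\ \sum_{i\in\mathcal S_3}\Big\{\tfrac12\tilde J_i[x-\check\theta_i]-S_i(x-\tilde\theta)\Big\}.\tag{6}$$
The first component of $x$ ranges over $\mathcal U$. The second ranges over vectors summing to one, or equals $q$ if $q$ is known. If any step cannot be completed, or if $\|\hat l\|_2>(nk)^2$, return $\hat l=0$.

## 3 Results

### 3.1 The Resistance Law

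**Theorem 1 (Resistance law).** Assume (A1). There are $c,C>0$, depending only on $\lambda$, such that for every tree, mask, indel distribution and number of sites,
$$c\,\mathcal E[\psi]\ \le\ I[(\psi,0)]\ \le\ C\,\mathcal E[\psi]\qquad\text{for all }\psi.$$
Consequently, when $q$ is known, $V(h_u-h_v)$ is within constant factors of the effective resistance between $u$ and $v$ in the recording network. Under (A2) this remains true when $q$ is unknown, with constants depending also on $\gamma$.

*Proof.* See Appendix A. □

### 3.2 Attaining the Bound

For an edge $e=(u,v)$ of $\mathcal T$, let $\mu_{i,e}$ be the probability that all leaves below $v'$ observed at site $i$ are cut, given that $u$ is uncut. Here $v'=v$ if $v$ is a leaf, and $\mu_{i,e}=0$ if no such leaf is observed. Put $\mu_e=\frac1k\sum_i\mu_{i,e}\le1$.

**Theorem 2 (Efficiency).** There is $C_0=C_0(\lambda,\gamma,\delta)$ with the following property. Assume (A1), (A2), $k\ge3$, and one of:

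(a) $q$ is known and $k\ge C_0\log(nk)\,(\log k)^2\max_e\mu_e/l_e^2$;

(b) $q$ is unknown and $k\ge C_0\log^3(nk)/(q_{\min}\ell)^2$, where $q_{\min}=\min_sq_s$.

Then the estimator of Section 2.3 satisfies, for every linear functional $L$,
$$\mathbb E\big(L(\hat l)-L(l)\big)^2\le(1+\delta)\,V(L).$$

**Theorem 3 (Optimality).** Under the hypotheses of Theorem 2, every estimator $\hat L$, biased or not, satisfies
$$\sup_{\theta':\ I[\theta'-\theta]\le20/\delta}\ \mathbb E_{\theta'}\big(\hat L-L(l')\big)^2\ge(1-\delta)\,V(L).$$
Here $\theta'=(l',q')$ ranges over valid parameters on $\mathcal T$, with $q'=q$ in case (a).

*Proof of Theorems 2 and 3.* See Appendices B and C. □

Times rescaled to unit depth, as in [1], are covered through the identity $\hat h_v/\hat h_\rho-h_v/h_\rho=L(\hat l-l)/\hat h_\rho$, where $L(x)=h_v(x)-(h_v/h_\rho)h_\rho(x)$.

**Corollary 1 (Unknown topology).** Under the hypotheses of Theorem 2(b), there is an estimator $(\hat{\mathcal T},\hat l)$ that is not given $\mathcal T$ and satisfies $\mathbb P(\hat{\mathcal T}\ne\mathcal T)\le(nk)^{-10}$ and
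$$\mathbb E\big[(L(\hat l)-L(l))^2;\ \hat{\mathcal T}=\mathcal T\big]\le(1+\delta)V(L)\quad\text{for all }L.$$

*Proof.* For two cells, consider the sites where both are observed and the first is uncut. The fraction of these where the second is also uncut estimates $y_v$ at their most recent common ancestor. By (A2) and Hoeffding's inequality, with the stated probability all the resulting heights are correct to within $C\sqrt{\Lambda/k}<\ell/4$. Single linkage then returns $\mathcal T$. Order children by their smallest leaf label and run Section 2.3 on $\hat{\mathcal T}$. On the event $\hat{\mathcal T}=\mathcal T$ this is the estimator of Theorem 2. □

### 3.3 Consequences

**The value of ancestral states:** An oracle that sees all nodes of $\mathcal T_i$ has information $\sum_vp_v\psi_v^2/(1-a_v)$ from site $i$. This corresponds to resistances of order $l_e$. By (3), for known $q$, hiding the ancestors raises the Cramér–Rao bound by a factor of at most $C(1+\sum_sq_s^2/\ell)$, whatever the tree and mask. A rich indel alphabet therefore makes the ancestral states worth only a constant factor, in line with the simulations of [1].

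**A growing population:** Take a complete binary tree with $D$ generations, no missing data, and edge lengths in $[1/(\kappa D),\kappa/D]$, where $\kappa$ is constant and $D\ge4\kappa$. Induction on $\varphi_v\le l_v+\varphi_{v'}\varphi_{v''}$ gives $\varphi_v\le2\kappa/D$. All resistances are then of order $1/D$, for every $q$, even with a single indel state.

Each internal node thus has $V(h_v)\asymp1/(kD)$, whereas one pair of cells gives order $1/k$ at mid-depth. Since $\mu_e\le3\kappa/D$, Theorem 2(a) applies once $k\ge C(\log n\,\log\log n)^2$.

**A stem cell lineage:** Take a fully observed caterpillar of depth one with equally spaced divisions. Along the spine, $\varphi_v\le1/n+(1-e^{-1})\varphi_{v'}$, so spine resistances are of order $1/n$. Pendant resistances near the middle are of order one.

For the middle node, spreading a unit current over the nearest $\sqrt n$ pendant edges gives $V(h_v)\le C/(k\sqrt n)$. A tent-shaped potential of the same width gives the matching lower bound. The full data carry about $\sqrt n$ times the information in a pair of cells.

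**Running time:** Given $\mathcal T$, Steps 1 and 2 take $O(nkK)$ arithmetic operations, since (4) can be solved by propagating intervals along the tree. Multiplying a vector by $\tilde J_i$ takes $O(nK)$ operations. An upward pass differentiates (1), each covariance in (2) costs $O(K)$ because $Q_v$ is a product measure with $K$ atoms removed, and a downward pass applies the adjoint.

By Theorem 1, the Laplacian of the pilot's network on $\mathcal S_3$ preconditions the length block of (6) to constant condition number. With a Laplacian solver [15], case (a) is solved to relative accuracy $\tau$ in $nkK\,\mathrm{polylog}(nk/\tau)$ operations. Eliminating the $K-1$ extra unknowns of case (b) takes $K$ such solves.

## 4 Discussion

For chronograms of bounded depth whose cells are well covered and whose edges are resolved by the data, speed need not cost statistical accuracy. One convex program matches the information bound for all node ages and branch lengths, even when cells vastly outnumber sites. The recording network also gives the order of this bound before an experiment is run, for any proposed tree, alphabet and dropout pattern.

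The results have limits. The constants are not optimized, and Theorem 2 should not be read as a guarantee for today's recorders with a few dozen sites, although Theorem 1 holds for every $k$. Program (6) does not enforce positive lengths. We assume a common cut rate. Real double-resections violate the independence between mask and mutations, as [1] points out, and we do not analyze that misspecification. Finally, the lower bound is conditional on the mask, so it ignores any timing information in the silencing events themselves. Unknown site-specific rates seem the most useful next case.

## Appendix

## A Proof of the Resistance Law

In this appendix constants depend only on $\lambda$, and in Lemma 3 also on $\gamma$. A dot denotes differentiation in the direction $d$. We allow depth up to $2\lambda$, so that the bounds apply to perturbed parameters, and put $\beta=e^{-2\lambda}$.

Fix a site. Let $F_v(x)$ be the polynomial given by (1) with $x$ in place of $q_s$, so that $\varphi_v=F_v(1)$. It has nonnegative coefficients and no constant term. If $u$ is the parent of $v$, then
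$$x(1-a_v)\le F_v(x)\le x(1-e^{-h_u})\qquad\text{for }0<x\le x_0:=1/(1-\beta).\tag{7}$$
The upper bound follows by induction, using $F_{v'}\le x(1-e^{-h_v})$ and $F_{v''}\le1$.

In particular $F_v^s\le q_s\varphi_v\le q_s(1-\beta)$. Hence the quantities
$$a_v,\quad p_v,\quad P_v(0),\quad G_v,\quad 1-F_v^s,\quad 1-\varphi_v,\quad 1-F^s_{v'}F^s_{v''}/q_s\tag{8}$$
all lie in $[\beta,1]$. Define
$$N_i(d)^2=\mathcal E_i[\psi]+H\|\chi\|_q^2,\qquad \|\chi\|_q^2=\sum_s\chi_s^2/q_s.$$

**Lemma 1.** Let $j_w=\sum_\tau\dot P_w(\tau)^2/P_w(\tau)$, summing over all types $\tau$. Then
$$J_i[d]\asymp\sum_wj_w,\qquad J_i[d]\le CN_i(d)^2,\qquad J_i[(\psi,0)]\asymp\mathcal E_i[\psi].$$

*Proof.* We have $G_v\operatorname{Var}_v(\sigma_v)=\min_x\sum_\xi Q_v(\xi)(\sigma_v(\xi)-x)^2$. Taking $x=0$ and adding back the excluded pairs bounds this above by $j_{v'}+j_{v''}$. Keeping only the pairs $(\tau,0)$ bounds it below by $P_{v''}(0)j_{v'}$, and symmetrically for $v''$. At the root it equals $j$ of the only child. With (2) and (8), this proves the first claim.

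Put $z_w^s=\dot F_w^s/\sqrt{F_w^s(1-F_w^s)}$. By Cauchy–Schwarz, $\dot P_w(0)^2\le\sum_s(\dot F_w^s)^2/F_w^s$. Therefore $\sum_wj_w\asymp\|z\|_2^2$.

Write $F_1,F_2$ for $F^s_{v'},F^s_{v''}$. Differentiating (1) gives
$$\dot F_v^s=a_v(q_s-F_1F_2)\psi_v+(1-a_v)\chi_s+a_v(F_2\dot F_1+F_1\dot F_2).$$
After division by $\sqrt{F_v^s(1-F_v^s)}$, the three terms become
$$z=\zeta_\psi+\zeta_\chi+Az.\tag{9}$$
By (7) and (8), $\|\zeta_\psi\|^2\asymp\mathcal E_i[\psi]$ and $\|\zeta_\chi\|^2\le CH\|\chi\|_q^2$.

The matrix $A$ is nonnegative and its rows have disjoint supports. We have $F_v^s\ge a_vF_1F_2$ and $1-F_v^s\ge a_v(1-F_1F_2)$. So the squared norm of a row is at most
$$\frac{F_2(1-F_1)+F_1(1-F_2)}{1-F_1F_2}=1-\frac{(1-F_1)(1-F_2)}{1-F_1F_2}\le1-\beta^2.\tag{10}$$
Thus $\|A\|\le\sqrt{1-\beta^2}$ and $\|z\|\asymp\|\zeta_\psi+\zeta_\chi\|$. The other two claims follow. □

**Lemma 2 (Stability).** Let $\theta'$ be a parameter whose coordinates have relative error at most $\epsilon$ with respect to $\theta$. Suppose that $\epsilon'=\epsilon\log(e/\ell)$ is below a small constant. Then $p_v$, $G_v$ and $P_w(\tau)$ change by factors $1+O(\epsilon')$, and
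$$|J_i'[d]-J_i[d]|\le C\epsilon'N_i(d)^2.$$

*Proof.* Expanding (1), each monomial of $F^s_v$ has some number $j\geq1$ of factors $q_s(1-a_e)$ and $j-1$ factors $a_e$. Each factor changes by $e^{O(\epsilon)}$. So the new value of $F_v^s$ lies between $F_v(q_se^{-C\epsilon})$ and $F_v(q_se^{C\epsilon})$.

The function $x\mapsto\log(F_v(e^x)/e^x)$ is convex and nondecreasing. By (7) it takes values in $[\log(\ell/2),0]$ for $x\le\log x_0$. Its slope is therefore at most $C\log(e/\ell)$ for $x\le\frac12\log x_0$. Hence each $F_v^s$ changes by a factor $1+O(\epsilon')$, and so does each quantity in (8).

The same is then true of every entry of $\zeta_\psi$, $\zeta_\chi$ and $A$. By (9) and (10), $\|z'-z\|\le C\epsilon'N_i(d)$. The vector $(\dot P_w(\tau)/\sqrt{P_w(\tau)})_{w,\tau}$ has coordinates
$$z_w^s\sqrt{1-F_w^s}\qquad\text{and}\qquad-\sum_sz_w^s\sqrt{F_w^s(1-F_w^s)/P_w(0)},$$
so by Cauchy–Schwarz it also moves by at most $C\epsilon'N_i(d)$. This gives $\sum_{v,\xi}Q_v(\xi)(\sigma'_v(\xi)-\sigma_v(\xi))^2\le C\epsilon'^2N_i(d)^2$.

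In the last expression of (2), replacing $\sigma$ by $\sigma'$ therefore changes the square root by at most $C\epsilon'N_i(d)$. Replacing the weights changes the sum by a factor $1+O(\epsilon')$. □

**Disjoint paths.** Generate each site by letting every edge of $\mathcal T$ be *hit* independently with probability $1-a_e$, and labeling each hit with an independent draw from $q$. A leaf carries the label of the highest hit above it, and is uncut if there is none.

The paths from $v$ to $t(v)$, over internal $v$ including the root, partition the edges of $\mathcal T$. So $\sum_vh_v=H$. A failed trial at $v$ displays a label from the path of $v$. Hence, given all hits, the labels of the failed trials are independent draws from $q$. Under (A2), the expected number of failed trials is at least $\gamma ke^{-\lambda}\sum_v(1-e^{-h_v})\ge ckH$.

**Lemma 3.** Under (A1) and (A2), we have $\mu_e\ge cl_e$ and $I[d]\asymp\sum_iN_i(d)^2$. Moreover, with sums over the edges of $\mathcal T$,
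$$I[d]\ge ck\Big(\sum_e\frac{\psi_e^2}{\mu_e}+H\|\chi\|_q^2\Big),\qquad J_i[d]\le C\Big(\sum_e\frac{\psi_e^2}{l_e}+H\|\chi\|_q^2\Big).\tag{11}$$

*Proof.* The first claim holds because $\mu_e\ge\gamma(1-a_e)$.

Let $Z$ be the sum of $\chi_s/q_s$ over the labels $s$ of all failed trials, and let $\bar n$ be their expected number. At $\theta$ the variable $Z$ has mean zero. Both its variance and the derivative of its mean equal $\bar n\|\chi\|_q^2$. The Cramér–Rao inequality gives $I[d]\ge\bar n\|\chi\|_q^2\ge ckH\|\chi\|_q^2$. By Lemma 1,
$$\mathcal E[\psi]\le CI[(\psi,0)]\le C\big(I[d]+I[(0,\chi)]\big)\le CI[d].$$
Together with Lemma 1, this proves $I\asymp\sum_iN_i^2$.

For $i\in O_e$, the edge $e$ is itself an edge of $\mathcal T_i$, and $r_{i,e}\le\mu_{i,e}$ by (3). Thus
$$\sum_{i\in O_e}1/r_{i,e}\ge|O_e|^2/(k\mu_e)\ge\gamma^2k/\mu_e,$$
which gives the first inequality of (11). The second follows from $r_{i,e}\ge cl_e$ and Cauchy–Schwarz along each path. □

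*Proof of Theorem 1.* Sum Lemma 1 over sites. The elements of $\mathcal U$ are exactly the gradients of potentials that vanish on the leaves. By Dirichlet's principle, the effective resistance between $u$ and $v$ is $\sup_{\psi\in\mathcal U}(h_u(\psi)-h_v(\psi))^2/\mathcal E[\psi]$. For unknown $q$, use $I\asymp\sum_iN_i^2$ from Lemma 3. □

## B The Pilot and the Anchors

We now assume the hypotheses of Theorem 2. Constants may depend on $\lambda,\gamma,\delta$, but not on $C_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly over all instances. "With high probability" means outside an event of probability $(nk)^{-11}$, after a union bound over nodes, edges or states.

The inequality in (b) implies the one in (a). Since $\mu_e\ge cl_e$, in both cases
$$k\ell\ge cC_0\Lambda,\qquad \eta^2/\ell=o(1),\qquad \varepsilon\log(e/\ell)=o(1).\tag{12}$$
Set $\eta_q=0$ in case (a), and $\eta_q=C\sqrt{\Lambda/(q_{\min}kH)}$ in case (b). Write $\tilde I_3=\sum_{i\in\mathcal S_3}\tilde J_i$.

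**Lemma 4 (Pilot).** With high probability, Step 1 can be completed, and its output satisfies
$$|\tilde h_v-h_v|\le2\eta,\qquad|\tilde l_e-l_e|\le3\varepsilon l_e,\qquad|\tilde q_s/q_s-1|\le\eta_q,\qquad \tilde I_3\succeq(1-4\alpha-o(1))I.$$

*Proof.* Treat fold membership as part of the independent randomness of each site. All the following bounds hold with high probability. By (A2), each internal node has at least $ck$ trials in $\mathcal S_1$, and each edge has at least $ck$ witnesses. Hoeffding's inequality gives $|\hat y_v-y_v|\le C\sqrt{\Lambda/k}$.

*Edges.* Let $Y^*$ be $Y$ with $y_v$ in place of $\hat y_v$. At a witness, $u$ is uncut, and the process on $e$ and below it is unconditioned. If $v$ is cut then $Y^*=1$. If $v$ is uncut then $Y^*$ has mean zero, because its two factors are independent, or because it vanishes when $v$ is a leaf.

So $Y^*$ is bounded, with mean $1-a_e$ and second moment at most $C\mu_{i,e}$. Since $k\mu_e\ge\Lambda$, Bernstein's inequality bounds the error of its average by $C\sqrt{\mu_e\Lambda/k}$. It also shows that the leading indicator is nonzero at no more than $Ck\mu_e$ witnesses. Using $\hat y_v$ therefore adds at most $C\mu_e\sqrt{\Lambda/k}$. Hence
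$$|l_e^0-l_e|\le C\sqrt{\mu_e\Lambda/k}\le\varepsilon l_e/2.$$
Thus $l$ itself satisfies (4), and any solution of (4) obeys the first two bounds.

*Indel distribution.* The number of failed trials in $\mathcal S_1$ is a sum of independent variables in $[0,n]$, with mean at least $ckH\ge cnk\ell$. By (12) and Chernoff's bound, it is at least half its mean. In case (b) there are $K\le1/q_{\min}\le k$ states. Chernoff's bound for the independent labels gives the third claim.

*Information.* We use the matrix Chernoff bound [16]. It states that if independent positive semidefinite matrices of dimension $p$ have norm at most $R$, and their sum has expectation $x\,\mathrm{Id}$, then the sum has norm at least $2x$ with probability at most $p(e/4)^{x/R}$.

By (11),
$$J_i\preceq C\max_e\frac{\mu_e}{kl_e}\,I\preceq \frac{o(1)}{\Lambda}\,I.$$
Apply the bound to $\mathbb 1\{i\notin\mathcal S_3\}I^{-1/2}J_iI^{-1/2}$, with $x=2\alpha$ and $p\le n+k$. This gives $\sum_{\mathcal S_3}J_i\succeq(1-4\alpha)I$. Finally, $(3\varepsilon+\eta_q)\log(e/\ell)=o(1)$, so Lemmas 2 and 3 transfer the inequality to $\tilde I_3$. □

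With high probability every internal node has at least $3m$ successes in $\mathcal S_2$. For the analysis, extend each list of trials by infinitely many independent $\mathrm{Bernoulli}(y_v)$ outcomes. The resulting *ideal anchors* equal the real ones with high probability.

**Lemma 5 (Anchors).** Condition on the folds and on the data in $\mathcal S_1$, and suppose the conclusions of Lemma 4 hold. The ideal anchors are independent of the data in $\mathcal S_3$. For each $i$, they are independent across the edges of $\mathcal T_i$. With $\nu_e=\check l_e-l_e+(\check a_e-a_e)/\tilde a_e$,
$$\mathbb E\check a_e=a_e,\qquad\operatorname{Var}\check a_e\le C/k,\qquad\mathbb E\nu_e=0,\qquad\mathbb E\nu_e^2\le C\eta^2/k.$$

*Proof.* Reveal the hits on the paths from $v$ to $t(v)$ one node at a time, ancestors first. For $v\ne\rho$, the path from $\rho$ to $f(v)$ is covered by the paths of proper ancestors of $v$. So the set of trials at $v$ is known before the path of $v$ is revealed. A trial succeeds exactly when that path has no hit. The extended lists are therefore mutually independent sequences of independent $\mathrm{Bernoulli}(y_v)$ variables.

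The time to each success is exponential with rate $y_v$. Hence the variables $y_v\Gamma_{v,j}$ are independent $\mathrm{Gamma}(m,1)$, where $y_v=1$ at a leaf. Distinct edges of $\mathcal T_i$ use distinct ones.

Thus $X=\check l_e-l_e=\log(\Gamma/\Gamma')$ for independent $\Gamma,\Gamma'\sim\mathrm{Gamma}(m,1)$, and $\check a_e=a_e(1-1/m)e^{-X}$. We have $\mathbb EX=0$, $\mathbb Ee^{-X}=m/(m-1)$ and $\operatorname{Var}e^{-X}\le C/m$. Since $m\asymp k$, the first three claims follow. For the last, write
$$\nu_e=(e^{-X}-1+X)-e^{-X}/m+(\check a_e-a_e)(1/\tilde a_e-1/a_e).$$
The first term lies between $0$ and $(\Gamma-\Gamma')^2/(\Gamma\Gamma')$, so the first two terms have second moment $O(m^{-2})$. The length of an edge of $\mathcal T_i$ is a difference of two heights, so $|\tilde a_e-a_e|\le4\eta$. This bounds the third term. □

## C Proofs of Efficiency and Optimality

### C.1 Perturbing the recursion

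Fix a site. Give each edge of $\mathcal T_i$ its own complex parameters $\omega_e=(b_e,(g_{e,s})_s)$. Run (1) with $b_e$ in place of $a_e$ and $q_s(1+g_{e,s})$ in place of $q_s$. This defines polynomials $Q_v^\omega(\xi)$, each affine in every single $b_e$.

The truth is $\omega^\circ=(a,0)$. With $\tilde g_{e,s}=\tilde q_s/q_s-1$, the pilot is $\tilde\omega=(\tilde a,\tilde g)$ and the anchor is $\check\omega=(\check a,\tilde g)$.

For an increment $\Delta$, let $|\Delta_e|$ be the largest modulus of a coordinate at $e$. The norms $\|\Delta\|_2$ and $\|\Delta\|_\infty$ are those of $(|\Delta_e|)_e$, and gradients carry the norm dual to $\|\cdot\|_2$. Put $q_0=1$ and $q_\xi=\prod_wq_{\xi(w)}$. Then $Q_v(\xi)\le q_\xi$ and $\sum_\xi q_\xi\le4$.

**Lemma 6.** There is a constant $r_0>0$ with the following property. Let
$$\Phi(\omega)=\sum_{v,\xi}c_v(\xi)Q_v^\omega(\xi),\qquad \|c\|^2=\sum_v\Big(\sum_\xi q_\xi|c_v(\xi)|\Big)^2.$$
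If $\|\omega-\omega^\circ\|_\infty\le r\le r_0$, then
$$|Q_v^\omega(\xi)-Q_v(\xi)|\le Crq_\xi,\qquad\|\nabla\Phi(\omega)\|\le C\|c\|,\qquad\|\nabla\Phi(\omega)-\nabla\Phi(\omega^\circ)\|\le Cr\|c\|.$$

*Proof.* Suppose first that $r\le c_1$ and $|F_v^{s,\omega}-F_v^s|\le c_1q_s$ for all $v,s$, where $c_1$ is a small constant. Put $D_v=\max_s|\partial_\Delta F_v^{s,\omega}|/q_s$. Differentiating the recursion gives
$$D_v\le C|\Delta_v|+(a_v\varphi_{v''}+3c_1)D_{v'}+(a_v\varphi_{v'}+3c_1)D_{v''}.$$

Rewrite this in the variables $D_v/(1-\varphi_v)$, using $1-\varphi_v=a_v(1-\varphi_{v'}\varphi_{v''})$. By the computation (10), the coefficient matrix has row sums at most $1-\beta^2+Cc_1\le1-\beta^2/2$. Each column has at most one nonzero entry. Its norms on $\ell^2$ and $\ell^\infty$ are therefore at most $1-\beta^2/2$, and
$$\|D\|_2\le C\|\Delta\|_2,\qquad\|D\|_\infty\le C\|\Delta\|_\infty.$$

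Integrate the second bound along the segment from $\omega^\circ$ to $\omega$. It gives $|F_v^{s,\omega}-F_v^s|\le Crq_s$ for as long as the supposition holds. If $r_0$ is small enough, continuity shows that it holds along the whole segment.

Now $|\partial_\Delta Q_v^\omega(\xi)|\le Cq_\xi\sum_{w\text{ child of }v}D_w$. Integration gives the first claim, and Cauchy–Schwarz gives the second. For the third, apply Schwarz's lemma to
$$x\mapsto\partial_\Delta\Phi(\omega^\circ+x(\omega-\omega^\circ))-\partial_\Delta\Phi(\omega^\circ),$$
which is bounded by $C\|c\|\|\Delta\|_2$ on the disc $|x|\le r_0/r$. □

From now on let $r=4\eta+\eta_q=o(1)$. Let $\Omega$ be the set of real $\omega$ with $\|\omega-\omega^\circ\|_\infty\le r$. Under the conclusions of Lemma 4 it contains $\tilde\omega$.

**Lemma 7.** In the setting of Lemma 5, let $\Phi$ be a real polynomial that is affine in each $b_e$. Then
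$$\mathbb E\big(\Phi(\check\omega)-\Phi(\omega^\circ)\big)^2\le C\,(1/k+n\eta_q^2)\,\sup_\Omega\|\nabla\Phi\|^2.$$

*Proof.* The $\check a_e$ are independent and unbiased, so $\mathbb E\Phi(\check\omega)=\Phi(a,\tilde g)$. This differs from $\Phi(\omega^\circ)$ by at most $\sqrt{2n}\,\eta_q\sup_\Omega\|\nabla\Phi\|$.

Expand $\Phi(b,\tilde g)=\sum_E\Phi_E\prod_{e\in E}(b_e-a_e)$ over sets of edges $E$, and let $\varsigma_e^2=\operatorname{Var}\check a_e$. Then
$$\operatorname{Var}\Phi(\check\omega)=\sum_{E\ne\emptyset}\Phi_E^2\prod_{e\in E}\varsigma_e^2\le\sum_e\varsigma_e^2\,\mathbb E(\partial_{b_e}\Phi)^2.$$
Both sides depend on the $\check a_e$ only through their means and variances. We may therefore evaluate the right side at $b_e=a_e\pm\varsigma_e$ with independent fair signs. These points lie in $\Omega$, because $\varsigma_e\le C/\sqrt k\le\eta$. □

### C.2 Proof of Theorem 2

Condition as in Lemma 5, and let $\theta^*=(l^*,q^*)$ solve (6) with the ideal anchors. Fix a direction $d$ with $\psi\in\mathcal U$.

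Write $S_i^\omega$ for (5) with $Q^\omega$ in place of $\check Q$. Let $M_i(\omega)$ and $\tilde M_i(\omega)$ be its expectations when site $i$ is drawn from $\theta$ and from $\tilde\theta$, respectively. By Proposition 1,
$$M_i(\omega)=\sum_v\frac{p_v}{\tilde G_v}\sum_{\xi,\xi'}Q_v(\xi)Q^\omega_v(\xi')\big(\tilde\sigma_v(\xi)-\tilde\sigma_v(\xi')\big),$$
and $\tilde M_i$ is the same with $\tilde p_v\tilde Q_v$ in place of $p_vQ_v$. Antisymmetry gives $M_i(\omega^\circ)=0$.

Moving $\tilde\theta$ in a direction $d'=(\psi',\chi')$ moves $\tilde\omega$ with velocity $\Delta_e=(-\tilde a_e\psi'_e,(\chi'_s/q_s)_s)$. Differentiating $\tilde M_i$ and comparing with (2) yields
$$\nabla\tilde M_i(\tilde\omega)\cdot\Delta=-\tilde J_i[d,d'].$$
Take $\psi'_e=-(\check a_e-a_e)/\tilde a_e$ and $\chi'=\tilde q-q$. Then $\Delta=\check\omega-\omega^\circ$ and $\check\theta_i-\theta=d'+(\nu,0)$.

The normal equations of (6) now read
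$$\tilde I_3[d,\theta^*-\theta]=\sum_i\big(S_i^{\check\omega}+\tilde J_i[d,\check\theta_i-\theta]\big)=W_1+W_2+W_3+W_4,\tag{13}$$
where all sums run over $\mathcal S_3$ and
$$W_1=\sum_iS_i^{\omega^\circ},\qquad W_2=\sum_i\big(S_i^{\check\omega}-S_i^{\omega^\circ}-M_i(\check\omega)\big),$$
$$W_3=\sum_i\big(M_i(\check\omega)-\nabla\tilde M_i(\tilde\omega)\cdot(\check\omega-\omega^\circ)\big),\qquad W_4=\sum_i\tilde J_i[d,(\nu,0)].$$

By (7) and (8), $\tilde P_w(\tau)\ge c\ell q_\tau$. Lemma 1 at $\tilde\theta$ then gives
$$B_i:=\sum_{v,\xi}q_\xi\,\tilde\sigma_v(\xi)^2\le C\tilde J_i[d]/\ell.\tag{14}$$

**The main term.** We have
$$S_i^{\omega^\circ}=\sum_{v\text{ open}}(G_v/\tilde G_v)\big(\tilde\sigma_v(\xi_v)-\mathbb E_v\tilde\sigma_v\big),$$
where $\mathbb E_v$ is taken under $Q_v/G_v$. This is a sum of martingale differences, with variance $\sum_vp_vG_v(G_v/\tilde G_v)^2\operatorname{Var}_v(\tilde\sigma_v)$. By Lemma 2, replacing all weights by those of the pilot changes this by a factor $1+o(1)$. The sites are independent, so
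$$\mathbb EW_1^2\le(1+o(1))\tilde I_3[d].$$

**The term $W_2$.** Given the anchors, its summands are independent and centered. So $\mathbb EW_2^2\le\sum_i\mathbb E(S_i^{\check\omega}-S_i^{\omega^\circ})^2$.

Given the data of site $i$, the function $S_i^\omega$ has the form in Lemma 6, with
$$\|c\|^2\le C\Big(B_i+\sum_{v\text{ open}}\tilde\sigma_v(\xi_v)^2\Big).$$
The expectation of this bound is at most $CB_i$, because $p_vQ_v(\xi)\le q_\xi$. Lemmas 6 and 7 give
$$\mathbb EW_2^2\le C(1/k+n\eta_q^2)\sum_iB_i.$$

**The term $W_3$.** The function $\tilde M_i$ has the form in Lemma 6 with $\|c\|^2\le CB_i$. By Lemmas 4 and 6, $|p_vQ_v(\xi)-\tilde p_v\tilde Q_v(\xi)|\le Crq_\xi$. So $M_i-\tilde M_i$ has that form with $\|c\|^2\le Cr^2B_i$. For $\omega\in\Omega$ it follows that
$$\|\nabla M_i(\omega)-\nabla\tilde M_i(\tilde\omega)\|\le\|\nabla(M_i-\tilde M_i)(\omega)\|+\|\nabla\tilde M_i(\omega)-\nabla\tilde M_i(\tilde\omega)\|\le Cr\sqrt{B_i}.$$
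This bounds the gradient of the $i$-th summand of $W_3$, which vanishes at $\omega^\circ$. Lemma 7 and Cauchy–Schwarz over the sites give
$$\mathbb EW_3^2\le Cr^2(1+kn\eta_q^2)\sum_iB_i.$$

**The term $W_4$.** By Lemma 1 and (3), $\tilde J_i[d,(x,0)]^2\le C\tilde J_i[d]\,\|x\|_2^2/\ell$ for every edge vector $x$ on $\mathcal T_i$. So the $i$-th summand is a linear form in the independent centered variables $\nu_e$, whose coefficient vector has squared norm at most $C\tilde J_i[d]/\ell$. Lemma 5 and Cauchy–Schwarz over the sites give
$$\mathbb EW_4^2\le C\eta^2\tilde I_3[d]/\ell.$$

**Combining the terms.** By (14), and since $r^2\ge1/k$,
$$\mathbb E(W_2+W_3+W_4)^2\le C\,\frac{r^2(1+kn\eta_q^2)}{\ell}\,\tilde I_3[d].$$
In case (a) the fraction is $o(1)$ by (12). In case (b), the bounds $H\ge n\ell$ and $H\ge1/\lambda$ give
$$kn\eta_q^2\le\frac{C\Lambda}{q_{\min}\ell},\qquad r^2\le\frac{C\sqrt{C_0}\,\Lambda}{q_{\min}k}.$$
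The fraction is then at most $C\sqrt{C_0}\,\Lambda^2/(kq_{\min}^2\ell^2)=o(1)$.

Choose $d$ so that $\tilde I_3[d,(\psi',\chi')]=L(\psi')$ for all directions with $\psi'\in\mathcal U$. Then (13) and Lemma 4 yield
$$\mathbb E\,L(l^*-l)^2\le(1+o(1))\tilde I_3[d]\le\frac{1+o(1)}{1-4\alpha}V(L)\le(1+\delta/2)V(L).\tag{15}$$

**Exceptional events.** Let $\|L\|$ be the Euclidean norm of $L$ on $\mathcal U$. By (11) and (12), $V(L)\ge c\ell\|L\|^2/k\ge c\|L\|^2/k^2$.

Lemma 4 fails, or the real and ideal anchors differ, with probability at most $(nk)^{-10}$. Since $\|\hat l\|_2\le(nk)^2$, these events contribute at most $C\|L\|^2(nk)^{-6}$ to the risk.

Otherwise $\hat l=l^*$ unless $\|l^*\|_2>(nk)^2$. Applying (15) and (11) to each edge gives $\mathbb E\|l^*\|_2^2\le Cn$, so this has probability at most $Cn(nk)^{-4}$. In that case $\hat l=0$, and the squared error is at most $Cn\|L\|^2$.

The two contributions total $O(\|L\|^2/k^4)=o(1)V(L)$. With (15), this proves the theorem. □

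### C.3 Proof of Theorem 3

We may assume $L\neq0$. Choose $d$ with $I[d]=1$ and $L(\psi)=\sqrt{V(L)}$. Put $\theta_x=\theta+xd$ for $|x|\le x_1:=\sqrt{20/\delta}$.

By (11), $\psi_e^2\le C\mu_e/k$ and $\chi_s^2\le Cq_s/(kH)$. The hypothesis on $k$ then shows that every coordinate of $\theta_x$ has relative error $o(1)/\log k$. So $\theta_x$ is a valid parameter. By Lemmas 2 and 3, the Fisher information for $x$ is $1+o(1)$ throughout the interval.

The van Trees inequality [17] applies to a smooth one-parameter family and a smooth prior density that vanishes at the endpoints of its interval. It states that every estimator has Bayes squared error at least $1/(\bar I+I_{\rm prior})$, where $\bar I$ is the prior average of the Fisher information and $I_{\rm prior}$ is the Fisher information of the prior.

The density $x_1^{-1}\cos^2(\pi x/2x_1)$ has $I_{\rm prior}=\pi^2/x_1^2\le\delta/2$. Apply the inequality to $(\hat L-L(l))/\sqrt{V(L)}$, viewed as an estimator of $x$. The prior average of the risk of $\hat L$ is then at least
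$$\frac{V(L)}{1+\delta/2+o(1)}\ge(1-\delta)V(L),$$
and so is its supremum. □
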